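\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\I{\mathbf{I}}
\def\Sep{\mathbf{S}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\bu{\mathbf{u}}
\def\Pstar{\mathcal{P}^\star}
\def\eps{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\begin{frontmatter}

\title{On the Treewidth at Which Testing Bayesian Networks Match Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A testing Bayesian network (TBN) chooses its conditional probability tables according to the evidence. To be trainable, it makes this choice with a sigmoid. To be tractable, it needs small treewidth. We determine how treewidth controls the expressiveness of such networks. For binary nodes and \(n\) inputs, the least treewidth that permits universal approximation is \(\log_3 n+O(1)\). Below this threshold, no TBN with continuous selection, however large, approximates a certain small ReLU network better than a constant does. At the threshold, and for any fixed sigmoid slope, TBNs simulate every neural network with polynomial overhead. Conversely, neural networks simulate TBNs of logarithmic treewidth with polynomial overhead, and under the nonuniform exponential time hypothesis this fails for every larger order of treewidth. The base \(3\) arises because selection uses only ancestral evidence. It becomes \(2\) when evidence is confined to roots.
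\end{abstract}

\begin{keyword}
testing Bayesian networks, neural networks, treewidth, succinctness, universal approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

Bayesian networks (BNs) and neural networks offer two ways to obtain a function from data. The first starts from a model of the domain and derives the function as a query. The second fits the function directly. \citet{CWD19}, extending \citet{CD18}, traced an advantage of the second way to expressiveness: a BN query is only a quotient of multi-linear functions of the evidence. They proposed \emph{Testing Bayesian Networks (TBNs)}, in which a node selects its conditional probability table (CPT) by testing the posterior on its parents. They proved that TBN queries are universal approximators, and showed how to compile them into \emph{Testing Arithmetic Circuits (TACs)} whose size is exponential only in the treewidth. Later work studied independence in TBNs \citep{SHCD19} and their ability to compensate for missing edges and states \citep{HD21}.

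The aim of this program is a model-based learner that is as expressive as a neural network. The known results stop short of that aim in three ways. The universal construction has size exponential in the number of inputs. The known linear-size simulation of ReLU networks \citep[Theorem~4]{CWD19} yields a circuit that may have negative parameters and need not come from any TBN. Finally, both results use threshold tests, whereas the networks that are trained use a sigmoid of fixed slope. This leaves a basic question: can a TBN be trainable, tractable, and as succinct as a neural network, all at once? If so, what structure does it need?

We answer both parts. Suppose that nodes have at most \(q\) states and that there are \(n\) evidence nodes. There are then three regimes for the treewidth \(w\).
\begin{itemize}
\item[--] If \(w\le \log_{q+1}n-3\), TBNs with continuous selection are not universal approximators, whatever their size. They incur error at least \(1/2\) on an explicit ReLU network (Theorem~\ref{thm:lower}).
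\item[--] From \(w=\lceil\log_{q+1}n\rceil+14\) up to \(w=O(\log n)\), sigmoid TBNs of any fixed slope are universal approximators and are polynomially equivalent to neural networks (Theorems~\ref{thm:upper} and~\ref{thm:converse}).
\item[--] If \(w\) grows faster than \(\log n\), sigmoid TBNs are superpolynomially more succinct than neural networks, assuming that 3-SAT needs circuits of exponential size (Theorem~\ref{thm:eth}).
\end{itemize}

The base \(q+1\) is unexpected, since \(k\) nodes have only \(q^k\) joint states. It appears because a node has, in effect, one more state for the purpose of selection: it may be absent from the ancestors of the testing node. We show that this extra capacity can be used, and that there is no other.

Our threshold plays the role for TBNs that minimum width plays for neural networks, where layers must be wider than the input dimension \citep{HS17,Johnson19}. The closest simulation result is that of \citet{VYS22}, who approximate any ReLU network by one of width \(O(n)\), with high probability over the input. Our approximations hold on every input.

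Section~\ref{sec:background} fixes definitions, and Section~\ref{sec:exact} gives a first, exact simulation of sigmoid neural networks. We prove the lower bound in Section~\ref{sec:lower} and the matching upper bound in Section~\ref{sec:upper}. Section~\ref{sec:converse} treats the converse simulation, Section~\ref{sec:scope} varies the evidence used for selection, and Section~\ref{sec:conclusion} concludes. Two lemmas on Boolean circuits are proved in the appendices.

\section{Technical Background}
\label{sec:background}

\subsection{TBN Queries as Functions}

We use the semantics of \citet{CWD19}. A TBN is a directed acyclic graph over discrete nodes, including binary evidence nodes \(E_1,\ldots,E_n\), with \(n\ge2\), and a binary query node \(Q\). Binary nodes have states \(\pm1\) unless stated otherwise, so a distribution on such a node is specified by its mean. Soft evidence \(\lambda\in[0,1]^n\) gives likelihood \(\lambda_j\) to \(E_j=+1\) and \(1-\lambda_j\) to \(E_j=-1\). We write \(x_j=2\lambda_j-1\).

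A \emph{regular} node has a fixed CPT, and all roots are regular. A \emph{testing} node \(X\) has, for each state \(\bu\) of its parents, a threshold \(T_\bu\in[0,1]\) and two distributions \(\theta^+_{X|\bu}\) and \(\theta^-_{X|\bu}\). CPTs are selected for parents before children. Let \(\Pstar(\bu)\) be the posterior of \(\bu\) given the evidence \emph{on the ancestors of \(X\)}, under the CPTs already selected. A \emph{sigmoid TBN} of slope \(\gamma\) selects
\[
\theta_{X|\bu}=\tau_\bu\,\theta^+_{X|\bu}+(1-\tau_\bu)\,\theta^-_{X|\bu},
\qquad
\tau_\bu=\sigma\bigl(\gamma\,(\Pstar(\bu)-T_\bu)\bigr),
\qquad \sigma(z)=\frac1{1+e^{-z}}.
\]
More generally, a TBN is \emph{continuous} if each selected CPT is an arbitrary continuous function of the posterior on the node's parents.

The \emph{query} \(F(\lambda)\) is the probability of \(Q=+1\) given all evidence, in the selected BN. It is always defined on \((0,1)^n\). It is defined on \([0,1]^n\) if the TBN is \emph{positive}, meaning that no evidence node has a zero parameter. Every TBN that we construct is positive. Approximation error is measured in the supremum norm.

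\subsection{Treewidth and Size}

The \emph{family} of a node consists of the node and its parents. A \emph{jointree} is a tree of node sets, called clusters, such that each family lies in some cluster and the clusters containing any given node are connected. Its width is the largest cluster size minus one. The \emph{treewidth} is the least width of a jointree \citep{Darwiche09}.

Neural networks are feedforward, with ReLU, sigmoid or identity activations. The \emph{size} of a TBN or neural network with rational parameters is the number of bits in its description. Except in Section~\ref{sec:exact}, we fix an integer \(q\ge2\) and a rational slope \(\gamma>0\), and all nodes have at most \(q\) states. Polynomial bounds and \(O(\cdot)\) terms may depend on \(q\) and \(\gamma\). Errors \(\eps\) lie in \((0,1/2)\).

As in \citet{VRPS21}, we compare representations through Boolean circuits. A string \(b\in\{\pm1\}^m\) denotes the number \([b]=\frac12(1+\sum_i2^{-i}b_i)\).

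\begin{definition}
An \underline{\(\eps\)-circuit} for \(f:[0,1]^n\to[0,1]\) is a NAND circuit \(C\) that maps \(n\) strings of some length \(m\) to one such string, so that \(|[C(b^1,\ldots,b^n)]-f(\lambda)|\le\eps\) whenever \(|[b^j]-\lambda_j|\le2^{-m}\) for all \(j\). Its size counts gates and input bits.
\end{definition}

Every continuous \(f\) has an \(\eps\)-circuit, by uniform continuity and table lookup. \ref{app:circuits} proves the following by a routine rounding argument.

\begin{lemma}\label{lem:circuits}
A function \([0,1]^n\to[0,1]\) computed by a neural network of size \(\ell\) has an \(\eps\)-circuit of size \(\poly(\ell,\log\frac1\eps)\). The query of a positive sigmoid TBN of size \(\ell\) and treewidth \(w\) has one of size \(\poly(\ell,q^w,\log\frac1\eps)\).
\end{lemma}

\section{Neural Networks as TBN Queries}
\label{sec:exact}

We first show why logarithmic treewidth should suffice. Consider a uniform node \(J\) with \(d\) states and a binary child \(V\). The conditional means of \(V\) are \(d\) real numbers, enough to hold a layer of a neural network, although \(J\) amounts to only \(\log_2d\) binary nodes. A testing child of \(J\) and \(V\) applies a sigmoid to all \(d\) numbers at once. If we may choose the slope, this gives an exact simulation of linear size.\footnote{\citet{Coppola26} interprets sigmoid layers as rounds of weighted loopy belief propagation. In Theorem~\ref{thm:exact}, the output is an exact marginal of the selected BN.}

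\begin{theorem}\label{thm:exact}
Let \(f\) be the output of a last-layer neuron in a network with \(L\) layers of \(d\ge n\) sigmoid neurons, whose weights and biases have magnitude at most \(\omega\). Then \(f\) equals the query of a sigmoid TBN of slope \(4d^3\omega\) that has \(O(Ld^2)\) parameters and a TAC with \(O(Ld^2)\) nodes.
\end{theorem}

\begin{proof}
Pad \(\lambda\) with zeros to length \(d\), and write the pre-activations as \(a^1=W^1\lambda+b^1\) and \(a^{l+1}=W^{l+1}\sigma(a^l)+b^{l+1}\). We may assume that all neurons in the last layer equal the output neuron. Take uniform roots \(E_1,\ldots,E_n\), and uniform roots \(J_0,\ldots,J_{L+1}\) with \(d\) states.

Start a chain with the constant \(-1\). Its \(j\)-th node equals \(E_j\) if \(J_0=j\) and equals its predecessor otherwise. The last node \(V_0\) satisfies \(\Pstar(V_0=+1\mid J_0=j)=\lambda_j\). For \(l\ge1\), we add a binary node \(V_l\) with parents \(J_{l-1},V_{l-1},J_l\), so that its posterior mean given \(J_l=i\) is \(a^l_i/(2d\omega)\). Put
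\[
\nu^l_{ij}(z)=(W^l_{ij}z+b^l_i/d)/(2\omega),
\]
which lies in \([-1,1]\) for \(z\in[0,1]\). Node \(V_1\) is regular, with mean \(\nu^1_{ij}((1+v)/2)\) in parent state \((j,v,i)\). Averaging over \(j\) and \(v\) gives the required mean.

Node \(V_{l+1}\) is testing, with all thresholds \(1/(2d^2)\). Its parent state \((j,v,i)\) has posterior \((1+va^l_j/(2d\omega))/(2d^2)\), so \(\tau=\sigma(va^l_j)\). For \(v=+1\), give \(\theta^+\) and \(\theta^-\) the means \(\nu^{l+1}_{ij}(1)\) and \(\nu^{l+1}_{ij}(0)\). For \(v=-1\), exchange them. In both cases the selected mean is \(\nu^{l+1}_{ij}(\sigma(a^l_j))\), and averaging over \(j\) again gives the required mean. Node \(Q\) is built in the same way on parents \(J_L,V_L,J_{L+1}\), with means \(1\) and \(-1\). Hence \(F=\sigma(a^L_1)=f\).

These families form a chain of clusters with \(O(Ld^2)\) entries in total. One forward pass along the chain computes every tested posterior, which gives the TAC.
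\end{proof}

Here the structure grows with the width of the neural network, and the slope grows with its weights. The next two sections find the structure that is actually necessary, and remove both dependences.

\section{Expressiveness Below the Threshold}
\label{sec:lower}

In a BN, one table over a separator summarizes everything on one side of it. This fails in a TBN. Suppose that \(S_1\) and an evidence node \(E\) have a common parent, and that \(E\) is the parent of \(S_2\). A child of \(S_1\) alone tests the prior on \(S_1\). A child of both \(S_1\) and \(S_2\) tests a posterior that includes the evidence on \(E\). Neither table determines the other. We will show, however, that one table for each \emph{subset} of the separator is enough. For \(k\) nodes, these tables have at most \(\sum_i\binom ki q^i=(q+1)^k\) entries.

We then apply the Borsuk--Ulam theorem: a continuous map from the unit sphere of \(\mathbb R^m\) to \(\mathbb R^D\), with \(D<m\), takes the same value at some pair of antipodal points \citep{Matousek03}.\footnote{Lower bounds on real-valued communication go back to \citet{Abelson80} and to work in economics; see \citet{NS06}, who combine dimension with the fooling-set argument that we use. \citet{DHM89} use the Borsuk--Ulam theorem for lower bounds in continuous approximation.} Given a partition \(\A,\B\) of the nodes, let \(\lambda\bowtie\lambda'\) be the evidence that agrees with \(\lambda\) on \(\A\) and with \(\lambda'\) on \(\B\).

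\begin{lemma}\label{lem:cut}
The nodes of a continuous TBN of treewidth \(w\) can be partitioned into sets \(\A,\B\), each with at least \(n/3\) evidence nodes, so that the following holds. If \(m\ge3(q+1)^{w+1}\) and \(p\mapsto\lambda(p)\) is a continuous map from the unit sphere of \(\mathbb R^m\) to \((0,1)^n\), then some \(p\) satisfies
\[
F(\lambda(p)\bowtie\lambda(-p))=F(\lambda(p)).
\]
\end{lemma}

\begin{proof}
Take a jointree of width \(w\). By duplicating clusters, we may assume that each cluster has at most three neighbors and that each node is assigned to its own leaf cluster, which contains its family. Some edge has at least \(n/3\) evidence nodes assigned to each side. Otherwise, direct each edge toward the side with more than \(2n/3\). A cluster with no outgoing edge would be a leaf with more than one evidence node assigned to it, or an internal cluster whose branches each have fewer than \(n/3\). Both are impossible.

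Let \(\A\) and \(\B\) be the nodes assigned to the two sides, with \(Q\in\A\). Let \(\Sep\) be the intersection of the two clusters on this edge, so \(|\Sep|\le w+1\). A node that occurs both in the family of an \(\A\)-node and in the family of a \(\B\)-node belongs to \(\Sep\).

Let \(\psi_X\) be the selected CPT of \(X\), multiplied by the likelihood if \(X\) is an evidence node. All normalizing constants are positive on \((0,1)^n\), so by induction each \(\psi_X\) is continuous in \(\lambda\). For a set \(\W\) closed under taking parents, define the message
\[
\phi^\B_\W=\sum_{(\W\cap\B)\setminus\Sep}\ \prod_{Y\in\W\cap\B}\psi_Y ,
\]
which is a table over \(\W\cap\Sep\). Define \(\phi^\A_\W\) symmetrically.

Let \(X\in\A\) have proper ancestors \(\W\). The posterior on its parents is obtained by marginalizing and normalizing
\begin{equation}\label{eq:split}
\phi^\B_\W\cdot\prod_{Y\in\W\cap\A}\psi_Y .
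\end{equation}
A directed path from a node of \(\W\cap\B\) to \(X\) contains an edge from \(\B\) to \(\A\), and the tail of that edge lies in \(\I=\W\cap\Sep\). Thus \(\W\cap\B\) consists of the \(\B\)-nodes that belong to \(\I\) or are ancestors of \(\I\). In particular, \(\phi^\B_\W\) depends on \(X\) only through \(\I\). As \(X\) ranges over \(\A\), the distinct messages therefore have at most \((q+1)^{|\Sep|}\) entries in total. The same holds with \(\A\) and \(\B\) exchanged. The query is obtained from \eqref{eq:split} with \(\W\) equal to the set \(\V\) of all nodes.

Let \(t(\lambda)\) list the entries of all these messages, including \(\phi^\B_\V\). The map \(t\) is continuous and has at most \(2(q+1)^{w+1}+q^{w+1}<m\) coordinates. By the Borsuk--Ulam theorem, there is a \(p\) such that \(\lambda=\lambda(p)\) and \(\lambda'=\lambda(-p)\) satisfy \(t(\lambda)=t(\lambda')\).

We claim that under \(\lambda\bowtie\lambda'\), each \(\psi_X\) is as under \(\lambda\) if \(X\in\A\), and as under \(\lambda'\) if \(X\in\B\). Suppose that this holds for the ancestors of some \(X\in\A\). The product in \eqref{eq:split} is then as under \(\lambda\). The message is as under \(\lambda'\), and hence also as under \(\lambda\). So \(X\) has the same CPT and likelihood as under \(\lambda\). The case \(X\in\B\) is symmetric, and the claim follows by induction. The same reasoning with \(\W=\V\) gives \(F(\lambda\bowtie\lambda')=F(\lambda)\).
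\end{proof}

The partition depends on the TBN, so we need a single function that is hard for every balanced partition.

\begin{theorem}\label{thm:lower}
For each \(n\ge2\), there is a function \(f:[0,1]^n\to[0,1]\), computed by a ReLU network with \(O(n)\) neurons and size \(\poly(n)\), such that every continuous TBN of treewidth at most \(\log_{q+1}n-3\) has \(\sup|F-f|\ge1/2\).
\end{theorem}

\begin{proof}
Let \(m=\lceil n/3\rceil\). The bound on the treewidth \(w\) gives \(m\ge3(q+1)^{w+1}\). Identify \(\mathbb R^m\) with the polynomials \(p\) of degree less than \(m\). Let \(\Delta\) be the \((n-m)\times n\) integer matrix of \(m\)-th finite differences. Its rows have \(\ell_1\)-norm \(2^m\), and its kernel consists of the vectors \((p(1),\ldots,p(n))\). Define
\[
f(\lambda)=\max\bigl(0,\ 1-2^{mn+1}\|\Delta\lambda\|_1\bigr).
\]

Suppose that a vector \(u\) vanishes on \(m\) coordinates, and append the corresponding unit rows to \(\Delta\). The resulting integer matrix is invertible, since a nonzero \(p\) has fewer than \(m\) roots. Its cofactors have magnitude at most \(2^{mn}\). Cramer's rule gives
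\begin{equation}\label{eq:cramer}
\|u\|_\infty\le2^{mn}\|\Delta u\|_1 .
\end{equation}

Let \(v(p)\) be the positive multiple of \((p(1),\ldots,p(n))\) with maximum norm \(1/4\), and let \(\lambda(p)=\frac12\mathbf 1+v(p)\). Then \(f(\lambda(p))=1\). Split \(v(p)=v_\A+v_\B\) along the partition of Lemma~\ref{lem:cut}. We have
\[
\Delta(\lambda(p)\bowtie\lambda(-p))=\Delta(v_\A-v_\B)=2\Delta v_\A=-2\Delta v_\B .
\]
Both \(v_\A\) and \(v_\B\) vanish on at least \(m\) coordinates, and one of them has maximum norm \(1/4\). By \eqref{eq:cramer}, \(f(\lambda(p)\bowtie\lambda(-p))=0\). Lemma~\ref{lem:cut} thus gives two inputs on which \(F\) agrees while \(f\) takes the values \(1\) and \(0\).
\end{proof}

The theorem places no limit on the number of nodes, the precision of the parameters, or the sigmoid slope. It applies, once \(n\) is large enough, to hidden Markov models and to polytrees of bounded in-degree.

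The function just used is steep, but that is not the source of the difficulty. The obstruction already appears for the query of an ordinary, tractable BN. We use matchings in expanders, as is common for lower bounds in knowledge compilation \citep{BCMS16}.

\begin{theorem}\label{thm:bn}
There are absolute constants \(c,c'>0\) such that, for each \(n\ge2\), some BN with binary nodes, \(n\) evidence nodes, size \(\poly(n)\) and treewidth at most \(\log_2n+c'\) has a query \(f\) with the following property. Every continuous TBN of treewidth at most \(\log_{q+1}n-c'\) has \(\sup|F-f|\ge c\).
\end{theorem}

\begin{proof}
There are constants \(d\) and \(\rho>0\) such that, for each \(n\), some graph on \(\{1,\ldots,n\}\) has degree at most \(d\) and has at least \(\rho|Z|\) edges leaving every set \(Z\) with \(|Z|\le n/2\) \citep{HLW06}. Let it have \(e\le dn/2\) edges, and define
\[
f(\lambda)=\frac12+\frac1{2e}\sum_{\text{edges }ij}x_ix_j .
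\]
To obtain \(f\) as a query, make the \(E_j\) uniform roots and choose a uniform edge using \(\lceil\log_2e\rceil\) binary nodes. A chain starts at \(+1\) and multiplies by \(E_j\) in step \(j\) if \(j\) lies on the chosen edge. Its last node is \(Q\).

At least \(\rho n/3\) edges cross the partition of Lemma~\ref{lem:cut}. Greedy selection yields \(M\ge\rho n/(6d^2)\) disjoint crossing edges with no other edges among their endpoints. Let \(m=\lceil M/2\rceil\), which meets the condition of the lemma if \(c'\) is large enough. For a nonzero polynomial \(p\) of degree less than \(m\), the \(m\)-th largest of \(|p(1)|,\ldots,|p(M)|\) is positive. By compactness, it is at least \(1/K\) on the unit sphere, for some \(K\).

Let \(z_l\) be \(Kp(l)\) truncated to \([-\frac12,\frac12]\). Define \(\lambda(p)\) by setting \(x_j=z_l\) at both endpoints of the \(l\)-th selected edge and \(x_j=0\) elsewhere. Then
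\[
f(\lambda(p))-f(\lambda(p)\bowtie\lambda(-p))=\frac1e\sum_lz_l^2\ge\frac M{8e}\ge\frac\rho{24d^3},
\]
and Lemma~\ref{lem:cut} gives the result with \(c=\rho/(48d^3)\).
\end{proof}

\citet{HD21} identify queries for which dynamic CPTs fully compensate for an incomplete structure. Theorem~\ref{thm:bn} limits such compensation under soft, ancestral evidence. With binary nodes, continuous selection cannot in general reduce the treewidth \(w\) of a BN query below \(w\log_32-O(1)\), even if any number of hidden nodes may be added.

\section{Expressiveness at the Threshold}
\label{sec:upper}

We now match Theorem~\ref{thm:lower} up to an additive constant.

\begin{theorem}\label{thm:upper}
If \(f:[0,1]^n\to[0,1]\) has an \(\eps\)-circuit of size \(s\), then it is within \(3\eps\) of the query of a positive sigmoid TBN with slope \(\gamma\), size \(\poly(s,\log\frac1\eps)\) and treewidth at most \(\lceil\log_{q+1}n\rceil+14\).

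In particular, TBNs of this slope and treewidth are universal approximators. They approximate any neural network of size \(\ell\) with values in \([0,1]\) to error \(\eps\), using size \(\poly(\ell,\log\frac1\eps)\).
\end{theorem}

The second paragraph follows from the first and Lemma~\ref{lem:circuits}. The TBN has two parts. A \emph{store} contains the evidence and makes all of it readable through about \(\log_{q+1}n\) nodes. A \emph{processor} of constant width reads the store repeatedly and evaluates the circuit.

\subsection{Copies and Comparators}

The \emph{bias} \(\beta(U)\) of a binary node \(U\) is its mean given the evidence on \(U\) and its ancestors. A \emph{copy} of \(U\) is a testing node whose only parent is \(U\), with both thresholds equal to \(1/2\). For \(U=+1\), its distributions \(\theta^+\) and \(\theta^-\) have means \(1\) and \(-1\). For \(U=-1\), they are exchanged. Both rows of the selected CPT then have mean
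\[
2\sigma(\gamma\beta(U)/2)-1=\tanh(\gamma\beta(U)/4).
\]
Hence the edge into a copy can be deleted from the selected BN, and the copy behaves as an independent root. This is the sigmoid form of a device in \citet[Theorem~1]{CWD19}.

In our construction, every edge between the store and the processor leads from the store into a copy. The processor contains no evidence nodes. Its biases are therefore plain expectations in the selected BN, and conditioning on all the evidence does not change them.

A copy may weaken a small bias, but a majority of independent copies strengthens it, as in \citet{vonNeumann56}. This lets a sigmoid of any slope emulate a threshold.

\begin{lemma}\label{lem:comparator}
For \(0<\delta<1/2\), there is a subnetwork of \(O(\log^2\frac1\delta)\) nodes, attached only through copies of \(U\), whose output has bias within \(\delta\) of \(\sign\beta(U)\) whenever \(|\beta(U)|\ge\delta\). We call it a \underline{\(\delta\)-comparator}.
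\end{lemma}

\begin{proof}
A \emph{stage} of height \(r\) feeds \(3^r\) copies of its input into a complete ternary tree of majority nodes. It maps bias \(\beta\) to \(g^{\circ r}(\tanh(\gamma\beta/4))\), where \(g(z)=(3z-z^3)/2\). This map is odd, so consider \(\beta\ge0\).

On \([0,1]\), the function \(g\) is increasing and \(g(z)\ge\min(11z/8,1/2)\). Also \(\tanh(\gamma\beta/4)\ge\beta\tanh(\gamma/4)\). Fix \(r\ge1\) with \((11/8)^r\tanh(\gamma/4)\ge2\). A stage then outputs bias at least \(\min(2\beta,1/2)\), so \(\lceil\log_2\frac1\delta\rceil\) successive stages raise any bias \(\beta\ge\delta\) to at least \(1/2\).

Finally, \(1-g(z)=(1-z)^2(2+z)/2\le\frac32(1-z)^2\). Hence \(1-g^{\circ i}(z)\le(3/4)^{2^i}\) for \(z\ge1/2\). Adding \(\log_2\log_2\frac1\delta+O(1)\) levels to the last stage completes the construction.
\end{proof}

\subsection{The Store}

Let \(k=\lceil\log_{q+1}n\rceil+2\). Give the inputs distinct \emph{addresses} \(\alpha^1,\ldots,\alpha^n\in\{0,\ldots,q-1,*\}^k\), each beginning with the symbols \(1,*\). Let \(D_j\) be the set of starred positions of \(\alpha^j\), and let \(\bar D_j\) be its complement. The digits of an address say which state the input influences. Its stars say which nodes have the input as an ancestor.

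For each \(j\), take a root \(C_j\) with states \(0,1\) and \(P(C_j=1)=\eta\), where \(\eta\le1/n\) is small. Node \(E_j\) is a child of \(C_j\). It equals \(+1\) with probability \(1/2\) if \(C_j=0\), and with probability \(3/4\) if \(C_j=1\). For each position \(i\), take a chain \(S_{i,0}\to\cdots\to S_{i,n}\) of deterministic nodes with states \(0,\ldots,q-1\), starting from \(S_{i,0}=0\).
\begin{itemize}
\item[--] If \(\alpha^j_i\) is a digit, then \(S_{i,j}\) has the second parent \(C_j\) and equals \(\max(S_{i,j-1},\alpha^j_iC_j)\).
\item[--] If \(\alpha^j_i=*\), then \(S_{i,j}\) has the second parent \(E_j\) and equals \(S_{i,j-1}\).
\end{itemize}
In the second case, the edge from \(E_j\) serves only to make its evidence ancestral. Writing \(S_i=S_{i,n}\), we see that \(E_j\) is an ancestor of \(S_i\) exactly when \(i\in D_j\).

To read input \(j\), we add to the store one \emph{probe} \(R_J\) for each \(J\subseteq D_j\). This is a regular binary node whose parents are the \(S_i\) with \(i\in\bar D_j\cup J\). Its mean is \(1\) if \(S_i=\alpha^j_i\) for all \(i\in\bar D_j\), and is \(0\) otherwise. All these probes measure the same event, under different sets of evidence.

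\begin{lemma}\label{lem:store}
If \(X_J\) is a copy of \(R_J\), then, uniformly in \(\lambda\in[0,1]^n\),
\[
-\frac8{\gamma\eta}\sum_{J\subseteq D_j}(-1)^{|J|}\beta(X_J)=x_j+O(n^3\eta).
\]
\end{lemma}

\begin{proof}
Let \(\chi_l(J)\) be \(1\) if \(D_l\) meets \(\bar D_j\cup J\), and \(0\) otherwise. It indicates whether \(E_l\) is an ancestor of \(R_J\). Evidence on \(E_l\) multiplies the odds of \(C_l=1\) by \(1+x_l/2\). Given the ancestral evidence of \(R_J\), the \(C_l\) are therefore independent, and \(C_l=1\) has probability \(\eta(1+\chi_l(J)x_l/2)+O(\eta^2)\).

If every \(C_l\) is \(0\), the measured event fails, because \(\alpha^j_1=1\). Two or more \(C_l\) equal \(1\) with probability \(O(n^2\eta^2)\). If only \(C_l\) equals \(1\), then \((S_1,\ldots,S_k)\) is \(\alpha^l\) with its stars replaced by zeros. Let \(M_j\) be the set of \(l\) for which this vector agrees with \(\alpha^j\) on \(\bar D_j\). Then
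\[
\beta(R_J)=\eta\sum_{l\in M_j}\bigl(1+\chi_l(J)x_l/2\bigr)+O(n^2\eta^2).
\]
Since \(D_j\) is nonempty, \(\sum_J(-1)^{|J|}=0\). Moreover, \(\chi_l(J)=0\) exactly when \(D_l\subseteq D_j\) and \(J\subseteq D_j\setminus D_l\). Hence \(\sum_J(-1)^{|J|}\chi_l(J)\) is \(-1\) if \(D_l=D_j\), and is \(0\) otherwise. The only \(l\in M_j\) with \(D_l=D_j\) is \(j\), since addresses are distinct. Thus
\[
\sum_{J\subseteq D_j}(-1)^{|J|}\beta(R_J)=-\eta x_j/2+O(2^kn^2\eta^2).
\]
The lemma follows because \(\beta(X_J)=\gamma\beta(R_J)/4+O(n^2\eta^2)\) and \(2^k\le8n\).
\end{proof}

\subsection{The Processor}

\begin{definition}
A \underline{program} is a sequence of instructions on five real registers, which are initially zero. An instruction is a load \(r\gets x_j\), a test \(r\gets\sign r'\) with \(\sign0=1\), or an affine step \(r\gets c_0+c_1r'+c_2r''\) with rational constants and \(|c_1|+|c_2|\le2\). The \underline{margin} of a run is the least magnitude of a tested value.
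\end{definition}

A continuous network cannot follow a program near the points where a test changes its outcome. We therefore use several programs, one of which stays away from such points. \ref{app:programs} proves the following.

\begin{lemma}\label{lem:programs}
Let \(f\) have an \(\eps\)-circuit of size \(s\), and let \(\mu=4^{-s-2}\). There are programs \(\Pi_0,\ldots,\Pi_n\), with \(O(s^2)\) instructions and constants of \(O(s)\) bits, such that for every \(\lambda\in[0,1]^n\):
\begin{enumerate}
\item each program ends with a value in register \(y\) that satisfies \(|(1+y)/2-f(\lambda)|\le\eps\);
\item at least one program runs with margin at least \(3\mu\).
\end{enumerate}
Register \(y\) is changed only by steps \(y\gets(y+b)/2\), where \(b\) was last set by a test.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let \(L\ge n\), with \(L=O(s^2)\), bound the lengths of these programs. Let \(\delta\) be the largest power of two not exceeding \(2^{-L-1}\min(\mu,\eps)\). Choose a rational \(\eta=\Theta(\delta/n^3)\) so that the error in Lemma~\ref{lem:store} is at most \(\delta\).

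\medskip\noindent{\bf Instructions}\quad
We represent a register by a binary node \(U\) and a \emph{scale} \(K\ge1\) that does not depend on the evidence. The represented value is \(K\beta(U)\). Each register starts as a uniform root of scale \(1\).

For an affine step on registers represented by \((U',K')\) and \((U'',K'')\), add a regular node with conditional mean \((c_0+c_1K'U'+c_2K''U'')/K\). Its scale \(K\) is the least power of two that is at least \(\max(1,|c_0|+|c_1|K'+|c_2|K'')\). By linearity of expectation this step is exact, even if \(U'\) and \(U''\) are dependent. For a test of \((U',K')\), attach a \((\delta/K')\)-comparator and give its output scale \(1\). For a load, add new probes and copies, and accumulate the sum in Lemma~\ref{lem:store} one term at a time, by the construction used for affine steps. Register \(y\) always has scale \(1\). Let \(Y_h\) be its final node in \(\Pi_h\).

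Suppose that all values tested in the first \(i\) instructions of the exact run have magnitude at least \(\mu\). Then the represented values after these instructions have error at most \(2^i\delta\le\mu/2\). Indeed, a load has error at most \(\delta\), and an affine step at most doubles the error. A test receives a value of the correct sign and of magnitude at least \(\mu/2\ge\delta\), so its result has error at most \(\delta\).

\medskip\noindent{\bf Guards}\quad
Each program also maintains a \emph{guard} node, initially \(+1\). Before each test of a value \(r\), form \(r-2\mu\) and \(-r-2\mu\) and test both, using comparators of their own. The new guard is \(+1\) exactly when the old guard is \(+1\) and at least one of these two comparators outputs \(+1\). Let \(G_h\) be the final guard of \(\Pi_h\), and let \(g_h=P(G_h=+1)\). We have three facts about the margin of the exact run.
\begin{enumerate}
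\item[(i)] If it is less than \(\mu\), then \(g_h\le\delta\). At the first test with \(|r|<\mu\), the represented value has magnitude at most \(3\mu/2\). Each of the two comparators then outputs \(+1\) with probability at most \(\delta/2\).
\item[(ii)] If it is at least \(\mu\), then \(|P(Y_h=+1)-f(\lambda)|\le\eps+2^L\delta\le2\eps\).
\item[(iii)] If it is at least \(3\mu\), then \(g_h\ge1-L\delta\). At every test, the represented value has magnitude at least \(5\mu/2\), so one of the two comparators outputs \(+1\) with probability at least \(1-\delta/2\).
\end{enumerate}

\medskip\noindent{\bf The Query}\quad
Let \(Q_{-1}\) be a uniform root. Let \(Q_h\) equal \(Y_h\) if \(G_h=+1\) and \(Q_{h-1}\) otherwise, and put \(Q=Q_n\). In the selected BN, \(G_h\) is a function of the copies in the last stages of its comparators. These act as independent roots and are not ancestors of \(Y_h\) or \(Q_{h-1}\). Therefore
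\[
P(Q_h=+1)=g_hP(Y_h=+1)+(1-g_h)P(Q_{h-1}=+1).
\]
Let \(e_h=|P(Q_h=+1)-f(\lambda)|\). By (i) and (ii), \(e_h\le\max(e_{h-1},2\eps)+\delta\) for every \(h\). By (ii), (iii) and Lemma~\ref{lem:programs}, \(e_h\le2\eps+L\delta\) for some \(h\). Hence \(e_n\le2\eps+(L+n)\delta\le3\eps\).

\medskip\noindent{\bf Size}\quad
A load uses at most \(2^k=O(n)\) probes, each with \(O(q^k)=O(n)\) parameters. There are polynomially many affine steps, and each increases the logarithm of the largest scale by at most a polynomial amount. So all scales and parameters have \(\poly(s,\log\frac1\eps)\) bits, and all comparators have polynomial size.

\medskip\noindent{\bf Treewidth}\quad
Build the store in order of \(j\), and then the programs in order of \(h\). Divide this construction into \emph{blocks}. A block is a comparator stage, or a probe with its copy and the next partial sum, or any other single node. Each block is a tree directed toward one sink. Its nodes have at most three parents within the block, and only its sink is used later.

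Call an earlier node \emph{live} at a block if it is a parent of a node in that block or a later one. While the store is built, the live nodes are among the \(k\) chain ends, \(C_j\) and \(E_j\). Afterwards they are among \(S_1,\ldots,S_k\), the five registers, the guard, \(Q_{h-1}\), and at most two intermediate results of the current load or tests. Thus at most \(k+9\) nodes are live at any block.

For each node, form a cluster from the node, its parents within its block, and the live nodes. Join the clusters of each block along its tree, and join the clusters of consecutive sinks. Every family lies in a cluster. Each sink is live during an interval of blocks that starts just after its own, so the clusters containing any node are connected. Clusters have at most \(k+13\) nodes, and the treewidth is at most \(k+12\).
\end{proof}

\section{TBN Queries as Neural Networks}
\label{sec:converse}

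The same programs give the reverse simulation.

\begin{theorem}\label{thm:converse}
The query of a positive sigmoid TBN of size \(\ell\) and treewidth \(w\) is within \(\eps\) of a ReLU network of size \(\poly(\ell,q^w,\log\frac1\eps)\).
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:circuits} and~\ref{lem:programs} to the query \(F\). Let \(\clip\) denote truncation to \([-1,1]\). In \(\Pi_h\), replace each \(\sign r\) by \(\clip(r/\mu)\), and let \(y_h\) be the resulting output. Let \(G_h\) be the minimum of \(\clip((|r|-2\mu)/\mu)\) over the tested values \(r\). A ReLU network of the stated size computes
\[
\tfrac12\bigl(1+\max_h\min(y_h,G_h)\bigr).
\]
A run of margin at least \(\mu\) is reproduced exactly. A run of smaller margin is reproduced up to its first test with \(|r|<\mu\), so it has \(G_h=-1\). Hence no term of the maximum exceeds \(2F-1+2\eps\). A run of margin at least \(3\mu\) has \(G_h=1\), so its term is at least \(2F-1-2\eps\).
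\end{proof}

Together with Theorem~\ref{thm:upper}, this identifies the two representations.

\begin{corollary}
Functions \(f_n:[0,1]^n\to[0,1]\) have \(\eps\)-approximations by neural networks of size \(\poly(n,\log\frac1\eps)\) if and only if they have \(\eps\)-approximations by positive sigmoid TBNs of size \(\poly(n,\log\frac1\eps)\) and treewidth \(O(\log n)\).
\end{corollary}

The exponential dependence on treewidth in Theorem~\ref{thm:converse} is necessary under a nonuniform form of the exponential time hypothesis of \citet{IP01}.

\begin{theorem}\label{thm:eth}
Assume that 3-SAT on \(v\) variables requires Boolean circuits of size \(2^{\Omega(v)}\). Then there are positive sigmoid TBNs with binary nodes, size \(\poly(v)\) and treewidth \(v+O(1)\), whose queries require neural networks of size \(2^{\Omega(v)}\) for error \(1/4\).
\end{theorem}

\begin{proof}
Take \(v\) uniform roots for the variables, and a uniform evidence root for each of the \(O(v^3)\) possible clauses. Hard evidence then specifies a formula. A chain with one node per clause computes whether every specified clause is satisfied. Its last node \(Z\) equals \(+1\) with a probability \(\pi\) that is \(0\) for an unsatisfiable formula and at least \(2^{-v}\) otherwise.

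A child of \(Z\) with conditional mean \((Z+1-2^{-v})/2\) has bias \(\pi-2^{-v-1}\). Let \(Q\) be the output of a \(2^{-v-3}\)-comparator on this child. On hard evidence, the query is within \(1/16\) of the indicator of satisfiability. Placing the \(v\) variable roots in every cluster gives treewidth \(v+O(1)\).

Suppose that a neural network of size \(\ell\) has error at most \(1/4\). Truncate its output to \([0,1]\) and apply Lemma~\ref{lem:circuits} with \(\eps=1/8\). The total error is below \(1/2\), so a circuit of size \(\poly(\ell)\) decides 3-SAT on \(v\) variables.
\end{proof}

Given a treewidth bound \(w(n)\) that grows faster than \(\log n\), take \(v=\min(w(n)-O(1),\lfloor n^{1/4}\rfloor)\) and pad with isolated evidence nodes. Under the same assumption, these TBNs have polynomial size but require neural networks of superpolynomial size.

\section{The Scope of CPT Selection}
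\label{sec:scope}

The original formulation of TBNs placed soft evidence only on roots \citep{CD18}. In the other direction, \citet{CWD19} suggest letting selection use more than ancestral evidence. One unambiguous way to do so is \emph{sequential selection}: fix a topological order, and let each node test the posterior given the evidence on all earlier nodes. The threshold changes in both cases.

\begin{theorem}\label{thm:scope}
If evidence nodes must be roots, then Theorem~\ref{thm:lower} holds for treewidth at most \(\log_qn-4\), and Theorem~\ref{thm:upper} holds with treewidth at most \(\lceil\log_qn\rceil+13\). If evidence nodes are unrestricted and selection is sequential, then Theorem~\ref{thm:upper} holds with treewidth at most \(13\).
\end{theorem}

\begin{proof}
Suppose that evidence lies on roots. In the proof of Lemma~\ref{lem:cut}, normalize the factors of these roots. The \(\psi_X\) then form a BN without evidence, and every tested posterior is one of its marginals. Let \(t\) list only \(\phi^\A_\V\) and \(\phi^\B_\V\), and suppose that \(t(\lambda)=t(\lambda')\). Consider the BN that takes its \(\A\)-factors from \(\lambda\) and its \(\B\)-factors from \(\lambda'\). Its marginal on \(\A\cup\Sep\) is as under \(\lambda\), and its marginal on \(\B\cup\Sep\) is as under \(\lambda'\). The marginal on a node's parents depends only on ancestral CPTs, so by induction \(\lambda\bowtie\lambda'\) selects exactly this BN. The lemma therefore holds whenever \(m>2q^{w+1}\). This includes \(m=\lceil n/3\rceil\) when \(q^{w+4}\le n\).

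For the upper bounds we change only the store. If it leaves \(k\) nodes live, the treewidth is again at most \(k+12\).

For evidence on roots, let the \(E_j\) be uniform, and let \(k'=\lceil\log_qn\rceil\) uniform roots with \(q\) states encode an index. As in Theorem~\ref{thm:exact}, a chain produces a node \(V\) that equals \(E_j\) when the index is \(j\). The probe for \(j\) has conditional mean \(\eta V\) if the index is \(j\), and \(0\) otherwise. Its copy has bias \(\gamma\eta q^{-k'}x_j/4+O(\eta^2)\). Rescaling loads \(x_j\) with error \(O(n\eta)\), and \(k=k'+1\).

For sequential selection, take a uniform binary root \(H\) with children \(E_1,\ldots,E_n\), in this order, each with conditional mean \(\eta H\). Evidence on \(E_j\) has likelihood proportional to \(1+\eta x_jH\). A copy of \(H\) placed in the order after exactly \(j\) evidence nodes therefore has mean \(\gamma\eta(x_1+\cdots+x_j)/4+O(n^2\eta^2)\). The rescaled difference of two copies loads \(x_j\) with error \(O(n^2\eta)\), and \(k=1\). All other tests examine processor nodes, whose distributions are unaffected by conditioning on evidence.
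\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We showed that trainable TBNs of logarithmic treewidth are polynomially equivalent to neural networks, and we located the treewidth at which this equivalence begins. For binary nodes it is \(\log_3n+O(1)\) under ancestral selection, \(\log_2n+O(1)\) when evidence lies on roots, and a constant under sequential selection. Below the first two thresholds, neither more nodes nor a steeper sigmoid restores universal approximation.

These results concern representation, and do not say what gradient descent will find. The lower bounds concern worst-case error on soft evidence, and they rely on the continuity of selection. The construction of Theorem~\ref{thm:upper} uses polynomially many bits of precision, so Theorem~\ref{thm:exact} may be the more useful guide in practice. When a model must be narrow, Theorem~\ref{thm:scope} suggests widening the evidence used for selection.

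\appendix

\section{Compiling Networks into Boolean Circuits}
\label{app:circuits}

\begin{proof}[Proof of Lemma~\ref{lem:circuits}]
Both functions are computed by a sequence of \(T\) operations from \(+,-,\times,\div,\max(0,\cdot)\) and \(\sigma\), on inputs and rational constants. For a neural network, \(T=\poly(\ell)\). For a TBN, the jointree algorithm computes each tested posterior, and then the query, with \(\poly(\ell)\,q^{w+1}\) operations \citep{Darwiche09,CWD19}. So \(T=\poly(\ell,q^w)\).

There is a bound \(\Lambda=2^{\poly(\ell)}\) such that all exact values have magnitude at most \(\Lambda\) and all divisors are at least \(1/\Lambda\). In a neural network, each neuron increases the bound on the values by a factor of at most \(2^{O(\ell)}\). In a TBN, each jointree entry is a sum of at most \(q^\ell\) numbers in \([0,1]\). Each divisor is the probability of the evidence on a set of nodes closed under taking parents. Summing out children before parents shows that it is at least \(2^{-\ell n}\), since every selected parameter of an evidence node is at least \(2^{-\ell}\).

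Each operation is thus \(O(\Lambda^3)\)-Lipschitz within distance \(1/(2\Lambda)\) of its exact arguments. If inputs, constants and operations are accurate to \(2^{-m}\), induction bounds all errors by \(\Lambda^{O(T)}2^{-m}\), provided that this bound is below \(1/(2\Lambda)\). Hence \(m=O(T\log\Lambda+\log\frac1\eps)\) suffices, including the final rounding to the nearest \([b]\). At this precision, each operation has a Boolean circuit of size \(\poly(m)\).
\end{proof}

\section{Compiling Boolean Circuits into Programs}
\label{app:programs}

We combine two known ideas. The first is to keep a string of bits in one real number, with gaps between the possible values \citep{SS94}; see also \citet{VYS22}. The second is to use several shifted grids, so that each input avoids the cell boundaries of one of them \citep{Kolmogorov57,LSYZ21}.

\begin{proof}[Proof of Lemma~\ref{lem:programs}]
Call the registers \(z,u,a,b,y\). Number the input bits and gates of the circuit \(1,\ldots,s\) in topological order, with inputs first, and let \(v_l\in\{\pm1\}\) be their values. Register \(z\) holds \(\sum_l3^{-l}v_l\), summed over the values computed so far.

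To append \(v_l\) from register \(b\), execute \(z\gets z+3^{-l}b\). To read \(v_l\) into \(b\), set \(u\gets z\) and then execute
\[
b\gets\sign u,\qquad u\gets u-3^{-i}b\qquad(i=1,\ldots,l).
\]
The \(i\)-th tested value has sign \(v_i\) and magnitude at least \(3^{-i}-\sum_{i'>i}3^{-i'}\ge3^{-s}/2\).

Program \(\Pi_h\) uses the offset \(o_h=2^{-m}h/(n+1)\), where \(m\) is the string length of the circuit. For each \(j\), it sets \(u\) to \(x_j+o_h\) and executes
\[
b\gets\sign u,\qquad u\gets u-2^{-i}b\qquad(i=1,\ldots,m),
\]
appending each digit. By induction, \(-2^{-i}\le u\le2^{-i}+o_h\) after step \(i\). The digit string \(b^j\) therefore satisfies \(|x_j-\sum_i2^{-i}b^j_i|\le2^{1-m}\), that is, \(|[b^j]-\lambda_j|\le2^{-m}\).

For each NAND gate, the program reads the first operand, moves it to \(a\), reads the second into \(b\), and appends \(\sign(1-a-b)\). This tested value has magnitude at least \(1\). Finally, for \(i=m,\ldots,1\), it reads the \(i\)-th output bit into \(b\) and executes \(y\gets(y+b)/2\). Then \((1+y)/2=[C(b^1,\ldots,b^n)]\), which proves the first claim.

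A value tested while extracting digits differs from \(x_j+o_h\) by an integer multiple of \(2^{-m}\). For fixed \(j\), the \(n+1\) numbers \(x_j+o_h\) are equally spaced modulo \(2^{-m}\). At most one of them is at distance less than \(2^{-m}/(2n+2)\) from such a multiple. There are only \(n\) indices \(j\), so some \(h\) avoids this for all of them. Since \(nm\le s\), we have \(2^{-m}/(2n+2)\ge2^{-s-2}\). That program has margin at least \(\min(2^{-s-2},3^{-s}/2)\ge3\mu\).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abelson(1980)]{Abelson80}
Abelson, H. (1980). Lower bounds on information transfer in distributed computations. \emph{Journal of the ACM}, 27, 384--392.

\bibitem[Bova et~al.(2016)]{BCMS16}
Bova, S., Capelli, F., Mengel, S., \& Slivovsky, F. (2016). Knowledge compilation meets communication complexity. In \emph{IJCAI}.

\bibitem[Choi and Darwiche(2018)]{CD18}
Choi, A., \& Darwiche, A. (2018). On the relative expressiveness of Bayesian and neural networks. In \emph{International Conference on Probabilistic Graphical Models}.

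\bibitem[Choi et~al.(2019)]{CWD19}
Choi, A., Wang, R., \& Darwiche, A. (2019). On the relative expressiveness of Bayesian and neural networks. \emph{International Journal of Approximate Reasoning}, 113. arXiv:1812.08957.

\bibitem[Coppola(2026)]{Coppola26}
Coppola, G. (2026). Transformers are Bayesian networks. arXiv:2603.17063.

\bibitem[Darwiche(2009)]{Darwiche09}
Darwiche, A. (2009). \emph{Modeling and Reasoning with Bayesian Networks}. Cambridge University Press.

\bibitem[DeVore et~al.(1989)]{DHM89}
DeVore, R., Howard, R., \& Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 469--478.

\bibitem[Hanin and Sellke(2017)]{HS17}
Hanin, B., \& Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

\bibitem[Hoory et~al.(2006)]{HLW06}
Hoory, S., Linial, N., \& Wigderson, A. (2006). Expander graphs and their applications. \emph{Bulletin of the AMS}, 43, 439--561.

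\bibitem[Huang and Darwiche(2021)]{HD21}
Huang, H., \& Darwiche, A. (2021). On recovering from modeling errors using testing Bayesian networks. In \emph{ICML}, PMLR 139, 4402--4411.

\bibitem[Impagliazzo and Paturi(2001)]{IP01}
Impagliazzo, R., \& Paturi, R. (2001). On the complexity of \(k\)-SAT. \emph{Journal of Computer and System Sciences}, 62, 367--375.

\bibitem[Johnson(2019)]{Johnson19}
Johnson, J. (2019). Deep, skinny neural networks are not universal approximators. In \emph{ICLR}. arXiv:1810.00393.

\bibitem[Kolmogorov(1957)]{Kolmogorov57}
Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114, 953--956.

\bibitem[Lu et~al.(2021)]{LSYZ21}
Lu, J., Shen, Z., Yang, H., \& Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53, 5465--5506.

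\bibitem[Matou\v{s}ek(2003)]{Matousek03}
Matou\v{s}ek, J. (2003). \emph{Using the Borsuk--Ulam Theorem}. Springer.

\bibitem[Nisan and Segal(2006)]{NS06}
Nisan, N., \& Segal, I. (2006). The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129, 192--224.

\bibitem[Shen et~al.(2019)]{SHCD19}
Shen, Y., Huang, H., Choi, A., \& Darwiche, A. (2019). Conditional independence in testing Bayesian networks. In \emph{ICML}, PMLR 97, 5701--5709.

\bibitem[Siegelmann and Sontag(1994)]{SS94}
Siegelmann, H., \& Sontag, E. (1994). Analog computation via neural networks. \emph{Theoretical Computer Science}, 131, 331--360.

\bibitem[Vardi et~al.(2021)]{VRPS21}
Vardi, G., Reichman, D., Pitassi, T., \& Shamir, O. (2021). Size and depth separation in approximating benign functions with neural networks. In \emph{COLT}. arXiv:2102.00314.

\bibitem[Vardi et~al.(2022)]{VYS22}
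Vardi, G., Yehudai, G., \& Shamir, O. (2022). Width is less important than depth in ReLU neural networks. In \emph{COLT}. arXiv:2202.03841.

\bibitem[von Neumann(1956)]{vonNeumann56}
von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98. Princeton University Press.

\end{thebibliography}

\end{document}
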